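# Consistent Assignment Rules and Tsallis Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistency, the requirement that every part of a fair allocation be fair, is a central axiom of fair division. For a single resource, Young's theorem (1987) identifies all continuous, anonymous and consistent rules. In two dimensions, where a table must be filled given its row and column sums, characterizations were known only for particular rules or under additional assumptions. We settle the problem on bipartite networks with arbitrary side information on the cells. A rule is continuous, anonymous, consistent and invariant under transposition if and only if it is a limit of regularized optimal transport rules, and invariance under transposition cannot be dropped. We then show that the continuous, anonymous, consistent and scale invariant rules for ordinary tables form a single curve: Tsallis regularized transport with $q\in[-\infty,+\infty]$. This curve passes through the Talmud, proportional and reverse Talmud rules. When a prior table is given, we obtain a characterization of the Cressie–Read estimators used in ecological inference. No smoothness, monotonicity or positivity is assumed.

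## 1 Introduction

A division rule is *consistent* if, when a participant leaves with their share, the rule divides the remainder as before. The principle underlies the theory of apportionment [3] and of bankruptcy [1]. For one divisible resource it is completely understood. Young [16] proved that the continuous, anonymous and consistent rules are exactly those that minimize a separable strictly convex function.

Many allocations are tables rather than vectors: students of several groups are assigned to schools, seats to parties and districts, supplies to customers. Both marginals are then prescribed, and some cells may be forbidden. Balinski and Demange [2] and Moulin [10] characterized the proportional rule in such models. Moulin and Sethuraman [12] studied which one-resource rules extend consistently to networks. The most general result is Moulin's [11]: on unconstrained tables, the consistent rules are *essentially* the minimizers of $\sum W(p_{ij})$ with $W$ smooth and strictly convex. The qualification is necessary, because the egalitarian rules are continuous, anonymous and consistent without being of this form. To our knowledge, an exact two-dimensional version of Young's theorem has remained open.

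We make *three* contributions. (i) We prove such a theorem on bipartite networks whose cells carry arbitrary side information. It needs one further symmetry, between rows and columns, and we show that it is false without it. (ii) On unconstrained tables, the domain of [11], we determine all continuous, anonymous, consistent and scale invariant rules. (iii) We obtain the corresponding classification for rules that fit a prior table to given marginals.

Our starting point is the work of Muzellec, Nock, Patrini and Nielsen [13] on ecological inference, the reconstruction of a table from its marginals. They use a regularized transportation plan as the reconstruction, and let the regularizer range over Tsallis entropies (TROT). Their plans are recognized by one property: a deformed logarithm of each entry is, up to the cost, a row potential plus a column potential. We run this construction backwards, and build the deformed logarithm from the axioms. Scale invariance then forces it to be Tsallis'.

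Besides [11], the closest work is Csiszár's [6]. He derives separable objectives and power families for rules that are defined on *all* affine constraints and satisfy further regularity axioms. Our rules only see marginal constraints. Kaminski [8] extends Young's theorem to general types of claimants, with a single resource. Neither the power rules nor the egalitarian rules are new; our result is that there are no others. We borrow Young's replication argument [16], the separation argument of measurement theory [14], and a representation theorem for differences [9].

In $\S$2 we give the model. $\S$3 characterizes consistent rules, and $\S$4 the scale invariant ones. $\S$5 gives examples and $\S$6 concludes. *All proofs* are in the Supplementary Material (SM).

## 2 Basic definitions and concepts

A *network* $G=(V,E)$ is a finite simple bipartite graph whose vertices are called rows and columns. Its edges are the allowed cells. Each edge has a label $\theta_e$ in a fixed set $\Theta$, which stands for side information such as a cost or a prior count. Networks are *unlabelled* when $\Theta$ is a singleton.

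A *plan* is a vector $P\in\mathbb R_+^E$, and its marginals are $r_v=\sum_{e\ni v}p_e$. Let $U(G,\mathbf r)$ be the polytope of plans with marginals $\mathbf r$. A *problem* is a pair $(G,\mathbf r)$ with $U(G,\mathbf r)\neq\emptyset$. A *rule* $F$ selects a plan $F(G,\mathbf r)\in U(G,\mathbf r)$ for every problem. A *table rule* does so only for complete unlabelled networks. A plan is *fair* if the rule selects it for its own marginals.

**Definition 1.** A rule is

- *anonymous* if isomorphisms preserving sides and labels map fair plans to fair plans;
- *symmetric* if the transpose of a fair plan is fair;
- *continuous* if $\mathbf r\mapsto F(G,\mathbf r)$ is continuous for every $G$;
- *consistent* if deleting a row or a column from a fair plan leaves a fair plan;
- *scale invariant* if positive multiples of fair plans are fair.

## 3 Consistent rules are regularized optimal transport

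**Definition 2.** A *regularizer* is a family $W=(W_\theta)_{\theta\in\Theta}$ of continuous strictly convex functions on $\mathbb R_+$. Its rule is
$$F_W(G,\mathbf r)=\arg\min_{P\in U(G,\mathbf r)}\ \sum_e W_{\theta_e}(p_e).$$

When labels are costs $m$, the choice $W_m(p)=mp+\frac{p^q-p}{\lambda(q-1)}$ with $q,\lambda>0$ is TROT [13].

**Theorem 3.** *For any $\Theta$ and any rule $F$, the following are equivalent.*

*(a) $F$ is anonymous, symmetric, continuous and consistent.*

*(b) On every finite set of problems, $F$ coincides with $F_W$ for some regularizer $W$.*

*(c) On every finite set of problems, $F$ is approximated arbitrarily well by rules $F_W$ with smooth $W$.*

A single regularizer does not suffice. The egalitarian rule $T_{-\infty}$ of $\S$4 satisfies (a) and selects $\left(\begin{smallmatrix}x&x\\x&y\end{smallmatrix}\right)$ for all $y>x>0$. This would force $W$ to have a kink at every $x$.

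The theorem turns several properties that one might impose as axioms into consequences.

**Corollary 4.** *Suppose (a) holds. Deleting any set of edges from a fair plan leaves a fair plan. Raising the marginals of row $i$ and column $j$ by the same amount never lowers $p_{ij}$. Moreover,*
$$\|F(G,\mathbf r)-F(G,\mathbf r')\|_\infty\le\tfrac12\|\mathbf r-\mathbf r'\|_1 .$$

Symmetry has no counterpart in Young's theorem. In the proof, it allows the entries of a cycle to be reordered. The literal analogue of Young's theorem, without symmetry, is false.

**Theorem 5.** *There is an anonymous, continuous and consistent rule on unlabelled networks that is not a limit of rules $F_W$, even on $2\times2$ tables.*

## 4 Scale invariance and Tsallis rules

Let labels now be prior counts $\theta_e>0$, with $\theta_e=1$ for unlabelled tables. We call $p_e/\theta_e$ the *ratio* of edge $e$. For $q\in\mathbb R$, let
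$$g_q(x)=\frac{x^{q-1}-1}{q-1},\qquad g_1=\ln,\qquad W_q(x)=\int_1^x g_q ,$$
with values at $0$ defined as limits.

**Definition 6.** For real $q$, the *Tsallis rule* $T_q$ minimizes $\sum_e\theta_eW_q(p_e/\theta_e)$, where the sum is over the edges that are positive in some feasible plan. The rule $T_{-\infty}$ maximizes the smallest ratio, then the second smallest, and so on. The r$T_{+\infty}$ rule minimizes the largest ratio, then the second largest, and so on.

The objective of $T_q$ is the Cressie–Read divergence [5], that is, a rescaled Tsallis relative entropy. On unlabelled tables and for $0<q<\infty$, $T_q$ is TROT with a constant cost matrix.

**Theorem 7.** *A table rule is anonymous, continuous, consistent and scale invariant if and only if it is $T_q$ for some $q\in[-\infty,+\infty]$. This $q$ is unique.*

Here symmetry is a conclusion, so scale invariance excludes the behaviour of Theorem 5. For general priors, we follow [2] and call a rule *exact* if the plan $p_e=\kappa\theta_e$ is fair for every network and every $\kappa>0$.

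**Theorem 8.** *A rule with $\Theta=(0,\infty)$ is anonymous, symmetric, continuous, consistent, scale invariant and exact if and only if it is $T_q$ for some $q\in[-\infty,+\infty]$.*

## 5 Examples

A table with two columns is a bankruptcy problem. Row sums are claims, the first column lists awards, and the second lists losses. Table 1 shows four Tsallis rules on the classical instance of [1].

| $q$ | two-column rule | estate $100$ | estate $200$ |
|---|---|---|---|
| $-\infty$ | Talmud [1] | $33\frac13,\ 33\frac13,\ 33\frac13$ | $50,\ 75,\ 75$ |
| $1$ | proportional | $16\frac23,\ 33\frac13,\ 50$ | $33\frac13,\ 66\frac23,\ 100$ |
| $2$ | reverse Talmud [4] | $0,\ 25,\ 75$ | $16\frac23,\ 66\frac23,\ 116\frac23$ |
| $+\infty$ | minimax | $0,\ 0,\ 100$ | $0,\ 50,\ 150$ |

*Table 1: awards for claims $100,200,300$.*

One judgement on a $2\times2$ table identifies the rule. The table $\left(\begin{smallmatrix}1&x\\x&4\end{smallmatrix}\right)$ is fair for $T_q$ exactly when $x$ is the power mean of order $q-1$ of $1$ and $4$. This mean increases strictly from $1$ to $4$ as $q$ runs over $[-\infty,+\infty]$. Under the axioms of Theorem 8, the number $x$ therefore determines the rule on every network and for every prior.

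## 6 Discussion and conclusion

Regularization is usually brought into optimal transport for computational reasons. Theorem 3 shows that, up to limits, it is the only continuous and consistent way of choosing plans that respects the symmetries of the problem.

In one dimension, scale invariance leaves an infinite-dimensional class of consistent rules [15]. In two dimensions it leaves one parameter. This gives an axiomatic reason for the use of power divergences in ecological inference [7], and for tuning $q$ as in [13].

One case is not covered. Our proof of Theorem 3 uses networks with forbidden cells. We do not know whether its conclusion holds for symmetric rules that are defined only on complete tables and are not scale invariant.

## Supplementary Material — Table of contents

- $\S$7 Two basic lemmas
- $\S$8 Proof of Theorem 3 and Corollary 4
- $\S$9 Proof of Theorem 5
- $\S$10 Proof of Theorem 7
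- $\S$11 Proof of Theorem 8

## 7 Two basic lemmas

An *alternating cycle* of $D\in\mathbb R^E$ is a cycle on which $D$ is alternately positive and negative. Orient each edge from its row to its column if $D_e>0$, and the other way if $D_e<0$. Then $|D|$ is a flow, and the alternating cycles are its directed cycles. By flow decomposition, if $D$ has zero marginals, it is a positive combination of its alternating cycles, each taken with the signs of $D$.

**Lemma 9.** *Consider either criterion $T_{\pm\infty}$, or the minimization of a separable strictly convex function, possibly with entries confined to fixed intervals. Let $P,P'$ be optimal on the same network for marginals $\mathbf r,\mathbf r'$. Then $P-P'$ has no alternating cycle, and $\|P-P'\|_\infty\le\frac12\|\mathbf r-\mathbf r'\|_1$.*

*Proof.* Along an alternating cycle, move $P$ and $P'$ slightly towards each other. Both keep their marginals, and the sum of the two convex objectives strictly decreases, a contradiction.

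The lexicographic criteria compare multisets of ratios at the smallest, or largest, value whose multiplicities differ. They are therefore compatible with multiset union. The move strictly improves the union of the ratios of $P$ and $P'$, again a contradiction.

So the flow $|P-P'|$ is acyclic. It decomposes into paths of total value $\frac12\|\mathbf r-\mathbf r'\|_1$. ∎

Now let $F$ be anonymous, continuous and consistent. A *path* $X$ is a labelled path with at least two edges, carrying nonnegative entries, read from a terminal $u$ to a terminal $v$. Its *shift* $X^t$ adds $t$ to the entries in odd positions and subtracts $t$ from the others. The admissible $t$ form a compact interval $I_X\ni0$.

Glue several paths, with lengths of the same parity, at their terminals. The plans with the same internal marginals are obtained by shifting each path. The terminal marginals then depend only on the sum of the shifts, which we call the *total*. For two paths, let $\tau(X,Y)$ be the unique $t$ such that $(X^t,Y^{-t})$ is fair. It is continuous in the entries, and $\tau(Y,X)=-\tau(X,Y)$. Write $X\prec Y$ if $\tau(X,Y)>0$, and $X\sim Y$ if $\tau(X,Y)=0$.

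For table rules, these definitions and the next lemma apply to paths of length two. Gluing such paths gives tables with two rows or two columns.

**Lemma 10.** *(i) If $(X^s,Y^t)$ and $(X^{s'},Y^{t'})$ are fair, then $(s-s')(t-t')\ge0$. (ii) The relation $\prec$ is transitive.*

*Proof.* (i) This is Young's replication argument. Let $x(\sigma),y(\sigma)$ be the fair shifts for the total $\sigma\in I_X+I_Y$. Glue $X$ with $N$ copies of $Y$, with total $z\in I_X+NI_Y$. By anonymity, all copies receive the same shift. By consistency, the shifts are $x(\sigma),y(\sigma)$ for some $\sigma=\sigma(z)$, and $z=x(\sigma)+Ny(\sigma)$.

The map $z\mapsto\sigma(z)$ is thus continuous and injective. It sends the lower and upper endpoints of its domain to those of $I_X+I_Y$. It is therefore an increasing bijection, and its inverse $x+Ny$ is increasing. Letting $N\to\infty$ shows that $y$ is nondecreasing. The same holds for $x$.

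(ii) Let $X\prec Y\prec Z$, and glue the three paths. As the total varies, the shift of $Y$ covers $I_Y$. So some $(X^s,Y,Z^t)$ is fair, and so are its three pairs. Applying (i) to $X,Y$ gives $s\ge\tau(X,Y)>0$. Applying it to $Y,Z$ gives $t\le-\tau(Y,Z)<0$. Finally, with $\tau=\tau(X,Z)$, it gives $(s-\tau)(t+\tau)\ge0$. This excludes $\tau\le0$. ∎

## 8 Proof of Theorem 3 and Corollary 4

**(b) ⇒ (c).** Approximate each $W_\theta$, uniformly on compact sets, by smooth strictly convex functions. The minimizers converge by compactness and uniqueness.

**(c) ⇒ (a).** Each $F_W$ is anonymous, symmetric and consistent, and satisfies the bound of Lemma 9. Anonymity, symmetry and this bound each involve two problems, so they pass to $F$.

For consistency, let $P=F(G,\mathbf r)$, let $H$ be $G$ minus a vertex, and let $\mathbf r_H$ be the marginals of $P|_H$. Take $F_W$ within $\varepsilon$ of $F$, entrywise, at $(G,\mathbf r)$ and $(H,\mathbf r_H)$. The plan $F_W(G,\mathbf r)|_H$ is fair for $F_W$. By Lemma 9, it is within $|E|\varepsilon$ of $F_W(H,\mathbf r_H)$. Letting $\varepsilon\to0$ gives $P|_H=F(H,\mathbf r_H)$.

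**(a) ⇒ (b).** We first reduce to cycles.

**Lemma 11.** *The restriction of a fair plan to any cycle is fair, even if the cycle has chords.*

*Proof.* Let $P=F(G,\mathbf r)$. Let $w$ be a row of the cycle, with neighbours $u,v$ on the cycle, and let $X$ be the path $uwv$. Add a row $w'$ adjacent only to $u$ and $v$, carrying a copy of $X$. Let $I_G\ni0$ be the compact interval of those $s$ for which $\mathbf r+s(\mathbf 1_u-\mathbf 1_v)$ is feasible on $G$.

For $z\in I_G+I_X$, add $z(\mathbf 1_u-\mathbf 1_v)$ to the marginals of the enlarged plan. The rule puts some $X^{t(z)}$ on the new path. The continuous function $z-t(z)$ attains both endpoints of $I_G$, so it vanishes for some $z$. For this $z$, consistency shows that the plan on $G$ is $P$. The restriction to $\{u,v,w,w'\}$ is fair, and $w,w'$ have equal marginals. Hence $t(z)=0$ by anonymity.

Deleting $w$ gives a fair plan containing a copy of the cycle with no chord at $w'$. Repeat this for every row of the cycle, then delete all vertices outside the cycle. ∎

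An *item* is a pair (label, entry). A *word* is a plan on a cycle of length at least four, whose edges are alternately marked plus and minus. It is *positive* if the rule, given its marginals, strictly raises the plus entries. By symmetry, it does not matter which vertices are rows.

Cut a word into two paths of length at least two, with $X$ starting with a plus edge and $Y$ with a minus edge. The word is then positive if and only if $X\prec Y$.

For a multiset $A$ of items, let $A^\delta$ be obtained by adding $\delta$ to all entries. A word with plus items $A$ and minus items $B$ has the formal difference $B-A$. Let $\mathcal K$ be the set of nontrivial nonnegative rational combinations of the differences of positive words.

**Lemma 12.** *(i) $0\notin\mathcal K$.*

*(ii) If items $\xi,\eta$ have the same label and $\eta$ has the larger entry, then $\eta-\xi\in\mathcal K$.*

*(iii) If a fair cycle has alternate edge classes $A,B$, and all entries of $B$ exceed $\delta>0$, then $A^\delta-B^{-\delta}\in\mathcal K$.*

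*Proof.* *Step 1: reordering.* Take paths $X=(\xi,\eta,\zeta)$ and $\bar X=(\zeta,\eta,\xi)$. The hexagon $(X^t,\bar X^t)$ is invariant under a half-turn, which exchanges its two alternate edge classes. By anonymity and symmetry, its fair shift equals its own opposite. So $X^t\sim\bar X^t$ for every admissible $t$.

If $X\prec Y$, then $X^\delta\prec Y$ for small $\delta>0$, and $\tau(\bar X,X^\delta)=\delta/2$. Lemma 10 gives $\bar X\prec Y$. In the same way, $Y\prec X$ implies $Y\prec\bar X$.

So in a positive word of length at least six, we may exchange two consecutive plus items, or two consecutive minus items. In length four, such an exchange is a reflection of the cycle. Positivity therefore depends only on the multisets $A$ and $B$, and we write $A\prec B$.

Exchanging the marks reverses the sign of the fair shift, so $A\prec B$ excludes $B\prec A$. In particular, words with $A=B$ are fair. It follows that
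$$C\not\prec C,\qquad C\prec C^\delta\qquad(|C|\ge2,\ \delta>0).\tag{1}$$

*Step 2: gluing.* Let $|A|=|B|\ge1$ and $|A'|=|B'|\ge1$. Transitivity, applied with the middle path $(\eta,\xi)$, says
$$A+\xi\prec B+\eta\ \text{ and }\ A'+\eta\prec B'+\xi\quad\Longrightarrow\quad A+A'\prec B+B'.\tag{2}$$

*Step 3: adding.* Take any two positive words $A+\xi\prec B+\eta$ and $A'+\xi'\prec B'+\eta'$. Their minus entries are positive. By continuity, for small $\delta>0$,
$$A+\xi^\delta\prec B+\eta^{-\delta},\qquad A'+\xi'^{\,\delta}\prec B'+\eta'^{\,-\delta}.$$
By (1), we also have
$$\xi+\xi'+\eta^{-\delta}+\eta'^{\,-\delta}\ \prec\ \xi^\delta+\xi'^{\,\delta}+\eta+\eta'.$$
Gluing both words to this one with (2) gives $A+A'+\xi+\xi'\prec B+B'+\eta+\eta'$. So sums of positive words are positive.

If $0\in\mathcal K$, clearing denominators and adding gives $C\prec C$, contrary to (1). This proves (i). Claim (ii) is (1) with $C=2\xi$. For (iii), the word with plus items $B^{-\delta}$ and minus items $A^\delta$ has fair shift $\delta$. ∎

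Now fix finitely many fair plans. Choose $\delta>0$ smaller than half of every gap between distinct numbers among $0$ and their entries. For each item $\xi$ that occurs, consider $\xi^\delta$, and also $\xi^{-\delta}$ if its entry is positive. On this finite set of items, list all vectors of type (ii), and all vectors of type (iii) given by cycles of the plans. These cycles are fair by Lemma 11.

By Lemma 12(i) and Gordan's theorem of the alternative, there is a real function $g$ on these items whose linear extension is positive on every listed vector.

For each label $\theta$, the function $g(\theta,\cdot)$ is strictly increasing. So there is a strictly increasing, piecewise affine function on $\mathbb R_+$ whose one-sided limits at each occurring entry $x$ are $g(\theta,x\pm\delta)$. At $x=0$, only the right limit is prescribed. Let $W_\theta$ be its integral. For labels that do not occur, take $W_\theta(p)=p^2$.

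Let $P$ be one of the plans, and let $P'\ne P$ have the same marginals. Decompose $P'-P$ into alternating cycles. Their signs agree, so the one-sided derivative of $\sum_eW_{\theta_e}$ at $P$ in direction $P'-P$ is the corresponding positive combination of the derivatives along the cycles. A cycle that raises the items $A$ and lowers the items $B$ has derivative $g(A^\delta-B^{-\delta})>0$. By convexity, $P$ is the minimizer. This proves (b). ∎

**Proof of Corollary 4.** Each claim involves two problems, so by (b) we may take $F=F_W$. The first claim is then clear, and the last is Lemma 9. For the second, the difference of the two plans is an acyclic flow whose only source is $i$. No edge carries flow into $i$, so $p_{ij}$ does not decrease. ∎

## 9 Proof of Theorem 5

Let $\phi(p)=\max(p-1,0)$ on $\mathbb R_+$, with $\partial\phi(0)=(-\infty,0]$. A *certificate* of a plan is a pair $(\alpha,\beta)$ with $\alpha_i+\beta_j\in\partial\phi(p_{ij})$ on every edge. By linear programming duality, the minimizers of $\sum\phi(p_e)$ are the plans that have a certificate, and all minimizers of a problem have the same certificates. Our rule selects, among these minimizers, the one that minimizes
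$$\sum_{ij}2^{-\alpha_i}p_{ij}^2.\tag{3}$$

*The rule is well defined.* Call an edge free if its entry is not constant over the minimizers. A free edge takes a value outside $\{0,1\}$, so $\alpha_i+\beta_j$ is the same for all certificates. Hence $\alpha$ is determined up to an additive constant on each connected component of free edges. The set of minimizers is a product over these components. Changing the certificate multiplies the part of (3) on each component by a positive constant. So the selected plan does not depend on the certificate, and the rule is anonymous.

*Consistency.* A certificate restricts to a certificate of each subplan. If another minimizer of the subproblem had a smaller value of (3), substituting it would improve the full plan while keeping its certificate.

*Continuity.* The dual polyhedron does not depend on $\mathbf r$, so finitely many certificates suffice for each network. A fixed certificate confines the entries to fixed closed intervals. It is therefore valid on a closed polyhedron of marginals, where the rule is Lipschitz by Lemma 9. Finitely many such polyhedra cover the domain.

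Finally, consider the tables
$$\begin{pmatrix}0.4&0.6\\2.8&3.2\end{pmatrix},\qquad\begin{pmatrix}0.35&2.85\\0.65&3.15\end{pmatrix}.$$
The first has the certificate $\alpha=(0,1),\beta=0$, and the second has $\alpha=0,\beta=(0,1)$. Both are stationary for (3), since
$$0.4-0.6+\tfrac12(3.2-2.8)=0,\qquad 0.35-2.85-0.65+3.15=0.$$
So both are fair. Their problems are transposes of each other, but the tables are not. Every limit of rules $F_W$ is symmetric, which proves the theorem. ∎

## 10 Proof of Theorem 7

**The Tsallis rules satisfy the axioms.** We check this on all networks with priors. For $0<q<\infty$, $T_q$ is a rule $F_W$.

For real $q\le0$, its plans are positive on every edge that can be positive. Given finitely many problems, replace $g_q$ near $0$, below all their positive ratios, by an increasing affine piece. The minimizers do not change, so Theorem 3(b) holds.

For $q=\pm\infty$, optimal plans exist by compactness. They are unique and depend continuously on the marginals by Lemma 9. Consistency follows from compatibility with multiset union.

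Anonymity and symmetry are clear. For real $q$, scale invariance holds because $W_q(\kappa x)-\kappa^qW_q(x)$ is affine in $x$ and the total mass is fixed. For $q=\pm\infty$ it is immediate. Uniqueness of $q$ follows from the table $\left(\begin{smallmatrix}1&x\\x&4\end{smallmatrix}\right)$ of $\S$5.

**Basic facts.** Conversely, let $F$ be a table rule with the four properties. We can read $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ as two rows glued at the columns, or as two columns glued at the rows. This gives two transitive relations, linked by
$$(a,b)\prec(c,d)\iff(a,c)\prec'(b,d).$$
Both are open and invariant under scaling. They have the following properties.

- **(P1)** $(a,b)\prec(c,d)$ if and only if $(d,c)\prec(b,a)$. Also, $(a,a)\sim(c,c)$. Both follow from anonymity.
- **(P2)** If $(a,b)\prec(a',b')$ and $(b,c)\prec(b',c')$, then $(a,c)\prec(a',c')$. This is the transitivity of $\prec'$.
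- **(P3)** Any two rows of a fair table are comparable entrywise, and so are any two columns. By consistency, it suffices to treat $2\times2$ tables. The table whose rows both equal $(\frac{a+c}2,\frac{b+d}2)$ is fair by anonymity. Lemma 10(i), applied to the columns, gives $(c-a)(d-b)\ge0$. Columns are treated in the same way.
- **(P4)** If $a<c$ and $b>d$, then $(a,b)\prec(c,d)$, since every shift $t\le0$ has incomparable rows. The same holds for $\prec'$.
- **(P5)** The relation $(a,b)\prec(c,d)$ persists when $a,d$ are lowered and $b,c$ are raised. Indeed $(a+\delta,b-\delta)\prec(c-\delta,d+\delta)$ for small $\delta>0$, and we apply (P4) and transitivity.

A *tie* is a fair $2\times2$ table with positive entries in which exactly one row is constant, or exactly one column is constant. A table is *sorted* if its entries are nondecreasing along rows and columns. By (P3), every fair table can be sorted.

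**(⋆) Case 1: there is no tie.** We work with positive entries. By (P4), continuity and the absence of ties,
$$(w,v)\prec'(w,u),\ \text{ that is, }\ (w,w)\prec(v,u),\qquad\text{whenever }u<v.\tag{4}$$

We claim that $\sim$ is transitive. Suppose instead that $X\sim(a,b)\sim Z$ and $X\prec Z$. The set $O=\{Y:X\prec Y\prec Z\}$ is open and contains $(c,d)=X^\delta$ for small $\delta>0$. By transitivity of $\prec$, every $Y\in O$ satisfies $Y\sim(a,b)$. Choose $\varepsilon>0$ with $(c-\varepsilon,d+\varepsilon)\in O$. For small $t>0$,
$$(b,d+\varepsilon)\prec'(b-t,d+t)\prec'(a+t,c-t)\prec'(a,c-\varepsilon).$$
The outer relations follow from (4) and openness. The middle one holds because $(a,b)\sim(c,d)$. So $(a,b)\not\sim(c-\varepsilon,d+\varepsilon)$, a contradiction.

Hence $\preceq$, meaning $\prec$ or $\sim$, is complete and transitive. By the same argument, so is $\preceq'$. We use the following result.

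**Theorem** ([9], §4.4.1, Theorem 2). *Let $\preceq$ be a complete transitive relation on $\Omega^2$ such that:*

1. *$(a,b)\preceq(c,d)$ implies $(d,c)\preceq(b,a)$;*
2. *$(a,b)\preceq(a',b')$ and $(b,c)\preceq(b',c')$ imply $(a,c)\preceq(a',c')$;*
3. *if $(a,a)\preceq(c,d)\preceq(a,b)$, then $(a,x)\sim(c,d)\sim(y,b)$ for some $x,y$;*
4. *there are no $u,v$ and infinite sequence $(a_i)$ such that, for all $i$, $(a_{i+1},a_i)\sim(a_2,a_1)\not\sim(a_1,a_1)$ and $(u,v)\prec(a_i,a_1)\prec(v,u)$.*

*Then there is $g:\Omega\to\mathbb R$, unique up to a positive affine map, such that $(a,b)\preceq(c,d)$ if and only if $g(a)-g(b)\le g(c)-g(d)$.*

Take $\Omega=(0,\infty)$. Condition 1 is (P1), and condition 2 is the transitivity of $\preceq'$. Condition 3 follows from the intermediate value theorem applied to $\tau$.

For condition 4, suppose such a sequence exists, with $a_2>a_1$. By (4), it is increasing and $u<v$. The intermediate value theorem gives $x_i\in[u,v]$ with $(x_i,u)\sim(a_i,a_1)$. Conditions 1 and 2 give $(x_{i+1},x_i)\sim(a_2,a_1)$. So $x_i$ increases to a limit $x$, and $(x,x)\sim(a_2,a_1)$ is a tie. If $a_2<a_1$, use $(x_i,v)$ instead.

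We thus obtain $g$, which is strictly increasing by (4). Normalize $g(1)=0$. By scale invariance and uniqueness, $g(\kappa x)=h(\kappa)g(x)+g(\kappa)$ for some $h>0$. Exchanging $\kappa$ and $x$ shows that $h=1+\gamma g$ for a constant $\gamma$. If $\gamma=0$, then $g$ is a multiple of $\ln$. Otherwise $h$ is monotone and multiplicative, hence a power. In both cases we may take $g=g_q$ with $q$ real.

It follows that a fair table with $b,c,d>0$ satisfies
$$g_q(a)\ge g_q(b)+g_q(c)-g_q(d),\quad\text{with equality if }a>0.\tag{5}$$
For $a=0$, this comes from $(c-t,d+t)\prec(t,b-t)$ by letting $t\downarrow0$.

Now let $P$ be a sorted fair $m\times n$ table. Zero lines may be deleted, so its last row and last column are positive. Put $\alpha_i=g_q(p_{in})$ and $\beta_j=g_q(p_{mj})-g_q(p_{mn})$. By (5), $g_q(p_{ij})\ge\alpha_i+\beta_j$, with equality where $p_{ij}>0$. These are the KKT conditions of $T_q$, so $F=T_q$.

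**(⋆) Case 2: there is a tie.** The rules $T_{\pm\infty}$ are symmetric, so we may transpose $F$ if needed. We thus assume $(w,w)\sim(v,u)$ with $u<v$.

Identify an interval $[x,y]\subset(0,\infty)$, $x<y$, with the pair $(y,x)$. Say that it is *around* its interior points. By (P5), $J\prec I$ persists when $J$ shrinks and $I$ grows. Let $S$ be the set of $\kappa>0$ that have a *witness*, namely an interval $J$ around $\kappa$ such that $J\prec I$ for every $I$ around $1$.

The set $S$ is open. It is nonempty, since the tie gives $[u+\delta,v-\delta]\prec[w-\delta,w+\delta]$ for all small $\delta>0$. It is closed under products: if $J,J'$ witness $\kappa,\kappa'$, then $\kappa J'\prec J$, so $\kappa J'$ witnesses $\kappa\kappa'$.

Suppose $\kappa\notin S$, and let $J$ be around $\kappa$. Take $J_0$ around $\kappa$ inside the interior of $J$. Some $I_0$ around $1$ has $\tau(I_0,J_0)\ge0$. Shifting both pairs slightly gives an interval $I\prec J$ around $1$. By scaling and transitivity, every $J$ around $\kappa^k$ then has some $I\prec J$ around $1$. Hence $\kappa^k\notin S$ for all $k\ge1$.

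A nonempty open set closed under products contains all large numbers or all small ones. By the previous paragraph, $S\supseteq(1,\infty)$ or $S\supseteq(0,1)$.

We next show that
$$J\prec I\quad\text{whenever }y/x\in S\text{ for all }x\in I,\ y\in J.\tag{6}$$
These ratios form a compact set, which is covered by the interiors of witnesses. Divide $I$ and $J$ into $N$ equal pieces $I_l$ and $J_l$, and let $x_l$ be the midpoint of $I_l$. For large $N$, each $J_l/x_l$ lies in a witness, by the Lebesgue number lemma. So $J_l\prec I_l$ for all $l$, and (P2) gives (6).

We now compare a sorted fair $m\times n$ table $P$ with the lexicographic rules, by induction on $m+n$. The cases $m=1$ and $n=1$ are trivial.

*Suppose $S\supseteq(1,\infty)$.* If a sorted $2\times2$ table has $a<\min(b,c)$, take $I\subset(a,\min(b,c))$ and $J=[c,d+1]$. By (6) and (P5), $(d,c)\prec(b,a)$, so the table is not fair.

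Hence $p_{11}=\min(p_{1n},p_{m1})$. So the first row or the first column of $P$ is constant, equal to the smallest entry. The table chosen by $T_{-\infty}$ has no smaller entry, so it agrees with $P$ on this line. Deleting the line and applying induction gives $F=T_{-\infty}$.

*Suppose $S\supseteq(0,1)$.* If a sorted $2\times2$ table has $a>0$ and $d>\max(b,c)$, take $I\subset(\max(b,c),d)$ and $J=[a/2,b]$. Then $(b,a)\prec(d,c)$, so the table is not fair.

Let $(i,j)$ be a coordinatewise minimal cell at which $P$ attains its maximum $M$. Then $P=M$ on the block of rows $\ge i$ and columns $\ge j$. Also, $P=0$ on the possibly empty block of rows $<i$ and columns $<j$. The mass of the first block minus that of the second is determined by the marginals. The table chosen by $T_{+\infty}$ has entries at most $M$, so it agrees with $P$ on both blocks. The two remaining blocks then have the same marginals in both tables, and induction gives $F=T_{+\infty}$. ∎

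## 11 Proof of Theorem 8

The rules $T_q$ satisfy the first five axioms by $\S$10. They are exact because the $\theta$-weighted mean of the ratios is fixed by the marginals, so equal ratios are optimal when they are feasible.

Conversely, let $F$ satisfy the axioms. By Theorem 7, it equals some $T_q$ on complete tables with all labels $1$. For a multiset $A$ of items, define $\Phi(A)$ as follows:

- for real $q$, the sum of $g_q$ over its ratios;
- for $q=-\infty$, its smallest ratio;
- for $q=+\infty$, its largest ratio.

We claim that, for multisets of equal size $k\ge2$ with positive entries,
$$\Phi(A)<\Phi(B)\quad\Longrightarrow\quad B-A\in\mathcal K.\tag{7}$$

*All labels equal to $1$.* For $k=2$, the word is a $2\times2$ table, and it is positive under $T_q$. For general $k$, it suffices to turn $A$ into $B$ by moves that each replace two items by two items of larger $\Phi$.

For real $q$, work in the coordinate $g_q$. Let $u_i$ be the required increases and $d_j$ the required decreases, with totals $U>D$. For each pair $(i,j)$, raise item $i$ by $u_id_j/D$ and lower item $j$ by $u_id_j/U$. If $D=0$, raise the items one at a time.

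For $q=-\infty$, bring each item other than a smallest one to its target, while slightly raising that smallest item and keeping it below $\min B$. Then raise it to its own target. For $q=+\infty$, apply the mirror procedure backwards from $B$.

*General labels.* Let $\xi=(\theta,x)$ and $\eta=(\theta',y)$ satisfy $x/\theta<\kappa<y/\theta'$. By exactness, the four-cycle that alternates $(\theta,\kappa\theta)$ and $(\theta',\kappa\theta')$ is fair. Lemma 12(iii) gives
$$(\theta',\kappa\theta'+\delta)-(\theta,\kappa\theta-\delta)\in\mathcal K .$$
For small $\delta$, Lemma 12(ii) then gives $\eta-\xi\in\mathcal K$. We may therefore replace the items of $A$ by items of label $1$ with slightly larger ratios, and those of $B$ by items of label $1$ with slightly smaller ratios. This proves (7).

Let $P$ be fair, and let $P'\ne P$ have the same marginals. Consider an alternating cycle of $P'-P$ that raises the items $A$ of $P$ and lowers the items $B$. By Lemmas 11 and 12, $A^\delta-B^{-\delta}\in\mathcal K$ for small $\delta>0$, so its opposite is not in $\mathcal K$. By (7), and letting $\delta\downarrow0$, we get $\Phi(A)\ge\Phi(B)$.

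For real $q$, this says that the derivative of the objective along the cycle is nonnegative. When $q\le1$, we have $g_q(0)=-\infty$, so it also shows that $P$ is positive on every edge that can be positive. By convexity, $P$ is the plan of $T_q$.

For $q=-\infty$, it shows that the smallest ratio of $P$ among the changed edges is attained on an edge that $P'$ lowers. So $P'$ is lexicographically worse. For $q=+\infty$, the largest such ratio is attained on an edge that $P'$ raises, with the same conclusion. In all cases $F=T_q$. ∎
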